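# LINE-SEARCH SECOND-ORDER METHODS FOR FINITE SUMS AT THE COST OF FIRST-ORDER VARIANCE REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a line-search method with arbitrary gradient-related directions can minimize a strongly convex average of $N$ smooth convex functions at essentially the cost of SAGA. The directions may be Newton, truncated Newton or quasi-Newton directions. They may use a new metric at every iteration and may depend on the current sample. If their angle with the negative gradient estimate has cosine at least $\theta$, then $\mathcal O((N+\kappa\theta^{-3}\log^3N)\log\varepsilon^{-1})$ component evaluations suffice, where $\kappa$ is the condition number. Convergence is linear both in expectation and almost surely, and no problem constant has to be known. The proof rests on an inequality that bounds the variance of gradient differences along a descent path by the decrease of the objective. We also prove that SAGA and loopless SVRG with constant step lengths cannot give such a result. For $\kappa\ge\sqrt N$ they need $\Omega(\sqrt N\kappa\log\varepsilon^{-1})$ evaluations, even if the metrics have condition number at most 3 and are chosen before the sample.

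**Key words.** Finite sums, variance reduction, line search, Newton-type methods, variable metric, complexity bounds.

**AMS subject classifications.** 90C15, 90C25, 90C53, 65K05.

## 1. Introduction.

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ \phi(x)=\frac1N\sum_{i=1}^N\phi_i(x),\qquad N\ge2, \tag{1.1}$$

where the $\phi_i$ are convex with $L$-Lipschitz gradients and $\phi$ is, for the moment, $\mu$-strongly convex. We set $\kappa=L/\mu$. An *evaluation* is the computation of one $\phi_i$ and its gradient at one point.

In deterministic optimization one may take any direction that makes an acute angle with the negative gradient and leave the step length to a line search. This is how Newton and quasi-Newton methods are globalized. We ask what the same freedom costs when the gradient is sampled.

SVRG [15], its loopless version [16] and SAGA [8] solve (1.1) with $\mathcal O((N+\kappa)\log\varepsilon^{-1})$ evaluations. Acceleration replaces $\kappa$ by $\sqrt{N\kappa}$ [1]. These analyses follow the distance to the solution in one fixed norm, and they need a step length that is chosen from $L$ before the sample is drawn.

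Less is known when the metric varies. The L-BFGS matrices of [5], and a block version of them, are combined with SVRG in [17, 13]. Even for uniformly well-conditioned matrices, those analyses give $N+\kappa^2$ in place of $N+\kappa$. For a preconditioned form of the SARAH estimator [19], the factor is $N+\sqrt N\kappa$ [22]. A bound linear in $\kappa$ is stated in [24]. Its proof, however, telescopes distances measured in the norm of the current matrix, which is justified only while that matrix stays fixed.

Line searches add a second difficulty, since the step then depends on the sample. They can be analyzed under interpolation [23], or when the estimates are accurate relative to the gradient [4, 3, 7, 20]. With plain subsampling, such accuracy generally requires the full sum near the solution. A natural line search for SVRG is shown to fail in [11], and a variance-reduced line-search method with a sublinear rate is given in [14].

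Di Serafino, Krejić, Krklec Jerinkić and Viola [9] proposed the LSOS framework, which combines sampled gradients, inexact second-order directions and a mini-batch Armijo search. They report good results with SAGA and L-BFGS, and they state linear convergence for finite sums. Their argument treats the mini-batch value at the new iterate as unbiased, although that iterate depends on the mini-batch, and [9, Theorem 6.2] fails as stated. For example, take $\phi_{1,2}(x)=(x\pm1)^2/2$, samples of size one, subsampled Newton directions and an Armijo constant at most $1/2$. Every unit step is accepted, so $x_k\in\{-1,1\}$ for all $k\ge1$, while the solution is $0$. The later version [10] identifies this dependence as a key obstacle. It adds a second sample and a switch to predefined steps, and gives no complexity bound.

**Our contribution.** We prove that the goal of [9] can be reached, at nearly the cost of first-order variance reduction. We give a method that accepts any direction satisfying an angle condition with constant $\theta$, computes its steps by a mini-batch Armijo search, and needs

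$$\mathcal O\big((N+\kappa\,\theta^{-3}\log^3N)\log\varepsilon^{-1}\big)$$

evaluations (Corollary 5.3). It does not use $L$, $\mu$ or $\theta$. It is affine invariant, so $\kappa$ may be measured after preconditioning. For fixed $\theta$ and $\kappa=N$, the factor $N^{3/2}$ in the best earlier variable-metric bound becomes $N\log^3N$. We also prove that a new gradient estimator is needed, because the factor $\sqrt N\kappa$ is unavoidable for SAGA and loopless SVRG (Theorem 6.1).

The main new ingredient is Lemma 3.1. It implies that along a descent path the variance of gradient differences grows only *linearly* with the decrease of $\phi$. We therefore use the predicted decrease as a clock, keep one reference point for each dyadic time scale, and spend the same number of samples on every scale.

Several other ingredients have precedents. Nested reference points appear in nonconvex optimization [25, 2], and reference points refreshed according to the distance traveled appear in [6]. Our outer loop is in the spirit of level methods [12] and of the analysis of successful iterations in [7].

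**Notation.** The Euclidean norm is $\|\cdot\|$, the optimal value is $\phi_*$, and "a.s." means almost surely. A *sample* is a list of indices drawn uniformly from $\{1,\dots,N\}$, independently of each other and of the past. For a sample $\mathcal S$ we write $f_{\mathcal S}=|\mathcal S|^{-1}\sum_{i\in\mathcal S}\phi_i$. Numerical constants are not optimized.

**Outline of the paper.** Section 2 collects the assumptions and tools, and section 3 proves the variance inequality. The method is defined in section 4 and analyzed in section 5. Section 6 contains the lower bound, and section 7 concludes.

## 2. Preliminaries.

ASSUMPTION 2.1. *Each $\phi_i$ is convex and has an $L$-Lipschitz gradient, and $\phi$ attains its minimum.*

ASSUMPTION 2.2. *There is $\mu>0$ such that $\|\nabla\phi(x)\|^2\ge2\mu(\phi(x)-\phi_*)$ for all $x$.*

Assumption 2.2 holds if $\phi$ is $\mu$-strongly convex. Define

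$$D_i(y,x)=\phi_i(y)-\phi_i(x)-\nabla\phi_i(x)^\top(y-x),\qquad D=\frac1N\sum_iD_i,$$

$$V(x,y)=\frac1N\sum_i\|\nabla\phi_i(x)-\nabla\phi_i(y)\|^2 .$$

The function $\sqrt V$ satisfies the triangle inequality. By [18, Theorem 2.1.5], Assumption 2.1 gives

$$0\le D_i(y,x)\le\frac L2\|y-x\|^2,\qquad V(x,y)\le2L\,D(y,x). \tag{2.1}$$

We make a single requirement on the direction $d_k$ associated with a gradient estimate $g_k\ne0$.

ASSUMPTION 2.3. *There is $\theta\in(0,1]$ such that $d_k\neq0$ and $-g_k^\top d_k\ge\theta\|g_k\|\|d_k\|$. Subject to this, $d_k$ may depend in any measurable way on the problem and on all samples drawn so far, including those that define $g_k$.*

This condition can be enforced for any heuristic by replacing a direction that violates it with $-g_k$. The usual second-order directions satisfy it automatically.

LEMMA 2.4. *Let $g\ne0$, $\lambda_1I\preceq B\preceq\lambda_2I$ with $\lambda_1>0$, and $\chi=\lambda_2/\lambda_1$.*

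*(a) If $d$ minimizes $g^\top d+\frac12d^\top Bd$ over a subspace containing $g$, the angle condition holds with $\theta=1/\sqrt\chi$. This covers $d=-B^{-1}g$ and any positive number of conjugate gradient iterations started at zero.*

*(b) If $\|Bd+g\|\le\delta\|g\|$ with $\delta\le1/(3\sqrt\chi)$, it holds with $\theta=1/(3\sqrt\chi)$.*

*Proof.* (a) Optimality gives $-g^\top d=d^\top Bd\ge\lambda_1\|d\|^2$. Comparison with the point $-g/\lambda_2$ gives $-g^\top d\ge\|g\|^2/\lambda_2$. Multiply the two inequalities.

(b) We have $(d^\top Bd)^2\ge\lambda_1\|d\|^2\|Bd\|^2/\lambda_2$ and $\|Bd\|\ge(1-\delta)\|g\|$. Hence

$$-g^\top d=d^\top Bd-(Bd+g)^\top d\ge\Big(\frac{1-\delta}{\sqrt\chi}-\delta\Big)\|g\|\|d\|\ge\frac{\|g\|\|d\|}{3\sqrt\chi}.\qquad∎$$

We use two concentration inequalities. The first is the Bernstein form of [21, Theorem 3.4], and the second is the multiplicative Chernoff bound.

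THEOREM 2.5. *(a) Let $Z_1,Z_2,\dots$ be a finite martingale difference sequence in $\mathbb R^n$. Suppose that a.s. $\|Z_l\|\le M$ for all $l$ and $\sum_l\mathbb E(\|Z_l\|^2\mid\mathcal F_{l-1})\le S$. Then, for $u>0$,*

$$\mathbb P\Big(\Big\|\sum_lZ_l\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2(S+Mu/3)}\Big).$$

*(b) Let $\bar X$ be the average of $m$ independent copies of a random variable $X\in[0,M]$, and let $\delta\in(0,1)$. Then*

$$\mathbb P\big(\bar X\le(1-\delta)\mathbb EX\big)\le\exp\big(-\delta^2m\,\mathbb EX/(2M)\big).$$

## 3. Variance along descent paths.

Lipschitz continuity bounds $V$ by a multiple of the squared length of a path. Convexity gives a bound that is additive along the path.

LEMMA 3.1. *Let Assumption 2.1 hold, and let $\phi(x_p)\ge\phi(x_{p+1})\ge\dots\ge\phi(x_q)$ with $p<q$. Then*

$$V(x_p,x_q)\le6L\sum_{k=p}^{q-1}\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\|. \tag{3.1}$$

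*Proof.* Choose $m\in\{p,\dots,q-1\}$ for which $\|\nabla\phi(x_m)\|$ is smallest. Split the sum in (3.1) as $W_1+W_2$, where $W_1$ contains the terms with $k<m$. By the choice of $m$,

$$\|\nabla\phi(x_m)\|\|x_p-x_m\|\le W_1,\qquad\|\nabla\phi(x_m)\|\|x_q-x_m\|\le W_2 .$$

Convexity gives $\phi(x_k)-\phi(x_{k+1})\le\|\nabla\phi(x_k)\|\|x_{k+1}-x_k\|$, so $\phi(x_p)-\phi(x_m)\le W_1$. Also $\phi(x_q)\le\phi(x_m)$. Therefore $D(x_p,x_m)\le2W_1$ and $D(x_q,x_m)\le W_2$. By (2.1), the triangle inequality and the Cauchy–Schwarz inequality,

$$\sqrt{V(x_p,x_q)}\le\sqrt{4LW_1}+\sqrt{2LW_2}\le\sqrt{6L(W_1+W_2)}.\qquad∎$$

Under an angle condition and an Armijo condition, the sum in (3.1) is $\mathcal O((\phi(x_p)-\phi(x_q))/\theta)$. Thus a piece of the path with twice the decrease needs twice as many samples, and there are half as many such pieces. All scales cost the same, whatever the directions and the step lengths.

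## 4. The dyadic line-search method.

The method works in epochs. Fix an Armijo constant $\eta\in(0,1)$ and an integer $J\ge1$, and put $T=2^J$. An epoch receives a target decrease $\Gamma$ and measures time in units of $\omega=\Gamma/T$. A step $s_k$ advances the clock $\tau_k$ by $a_k=-g_k^\top s_k/\omega$, which will always be at least $1$. The epoch ends when the clock reaches $T$.

A trial step $s$ is tested on a fresh sample $\mathcal S$ by the condition

$$f_{\mathcal S}(x_k+s)\le f_{\mathcal S}(x_k)+\eta\,g_k^\top s+(\nabla f_{\mathcal S}(x_k)-g_k)^\top s. \tag{4.1}$$

The last term takes the place of the summable tolerance used in [9]. It removes the first-order sampling error, since (4.1) is equivalent to

$$\frac1{|\mathcal S|}\sum_{i\in\mathcal S}D_i(x_k+s,x_k)\le-(1-\eta)\,g_k^\top s. \tag{4.2}$$

We now define the gradient estimate for $k\ge1$ with $\tau_k<T$. The interval $(\tau_{k-1},\tau_k]$ contains an integer. The *level* $j_k$ is the largest $j$ such that this interval contains a multiple of $2^j$. That multiple, denoted $m_k$, is unique, because one of any two consecutive multiples of $2^j$ is divisible by $2^{j+1}$. Note that $1\le m_k<T$ and $0\le j_k<J$.

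Set $j_0=J$. The *parent* $\pi(k)$ is the largest $p<k$ with $j_p>j_k$. We draw a sample $\mathcal N_k$ and put

$$g_k=g_{\pi(k)}+\nabla f_{\mathcal N_k}(x_k)-\nabla f_{\mathcal N_k}(x_{\pi(k)}),\qquad|\mathcal N_k|=2^{j_k}. \tag{4.3}$$

**Algorithm 4.1** Epoch$(x_0,\Gamma)$

Set $\omega=\Gamma/T$, $\tau_0=0$ and $g_0=\nabla\phi(x_0)$. For $k=0,1,2,\dots$:

1. If $g_k=0$, return $x_k$. Otherwise choose $d_k$ with $g_k^\top d_k<0$.
2. Let $t$ be the smallest number $2^l$, $l\in\mathbb Z$, such that $a:=-t\,g_k^\top d_k/\omega\ge1$.
3. While $2a\le T$ and $s=2t\,d_k$ satisfies (4.1) on a fresh sample of size $\lceil2a\rceil$, double $t$ and $a$.
4. Set $s_k=t\,d_k$, $a_k=a$, $x_{k+1}=x_k+s_k$ and $\tau_{k+1}=\tau_k+a_k$.
5. If $\tau_{k+1}\ge T$, return $x_{k+1}$. Otherwise compute $g_{k+1}$ by (4.3).

The doubling in line 3 may be stopped earlier, for instance at $t=1$, without affecting any result below. The outer loop adjusts the target.

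**Algorithm 4.2** Dyadic Line-Search (DLS) method

Choose $\bar x_0\in\mathbb R^n$ and $\Gamma_0>0$. For $r=0,1,2,\dots$:

1. Compute $x=\text{Epoch}(\bar x_r,\Gamma_r)$.
2. If $\phi(x)\le\phi(\bar x_r)-\eta\Gamma_r/4$ (*success*), set $\bar x_{r+1}=x$ and $\Gamma_{r+1}=2\Gamma_r$.
3. Otherwise (*failure*), set $\bar x_{r+1}=\bar x_r$ and $\Gamma_{r+1}=\Gamma_r/2$.

Call $k,\pi(k),\pi(\pi(k)),\dots,0$ the *chain* of $k$. It has at most $J+1$ elements and contains $\pi(k+1)$, so only $\mathcal O(J)$ vectors have to be stored. For $p\ge1$ with $\tau_p<T$, let $I_p=[m_p,m_p+2^{j_p})$.

LEMMA 4.1. *For $k\ge1$ with $\tau_k<T$, the following hold.*

*(a) $\tau_k-\tau_{\pi(k)}<2^{j_k+1}$.*

*(b) An index $p\ge1$ belongs to the chain of $k$ if and only if $\lfloor\tau_k\rfloor\in I_p$.*

*(c) Every integer belongs to at most $J$ of the intervals $I_p$.*

*Proof.* (a) All indices in $(\pi(k),k]$ have level at most $j_k$. Hence $(\tau_{\pi(k)},\tau_k]$ contains no multiple of $2^{j_k+1}$.

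(b) The index $p$ is in the chain exactly when $p\le k$ and $j_q<j_p$ for all $q\in(p,k]$. The second condition means that $(\tau_p,\tau_k]$ contains no multiple of $2^{j_p}$. Since $\tau_{p-1}<m_p\le\tau_p<m_p+2^{j_p}$, the two conditions together say that $\tau_k\in I_p$. The endpoints of $I_p$ are integers, so this is equivalent to $\lfloor\tau_k\rfloor\in I_p$.

(c) The $I_p$ are distinct dyadic intervals with $J$ possible lengths, and those of equal length are disjoint. ∎

LEMMA 4.2. *An iteration of Algorithm 4.2 performs at most $2T$ tests (4.1) and at most $2N+(J+24)T$ evaluations, apart from the work of choosing the directions.*

*Proof.* We have $1\le a_k\le T$, so $\sum_ka_k<2T$. If line 3 doubles $l$ times, it makes at most $l+1\le2^l\le a_k$ tests. The tested values $2a$ are at least $2$, form a geometric progression of ratio $2$, and do not exceed $2a_k$. Their sample sizes therefore add up to at most $\frac32\cdot4a_k=6a_k$. Each index is evaluated at two points, so all line searches cost at most $24T$.

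The $m_k$ are distinct, and exactly $T/2^{j+1}$ integers in $[1,T)$ are odd multiples of $2^j$. Thus (4.3) costs at most $2\sum_{j<J}2^j\,T/2^{j+1}=JT$. The full evaluations at the first and last points cost $2N$. ∎

## 5. Convergence theory of Algorithm DLS.

We first show that an epoch with a moderate target behaves like a deterministic descent method. Put $e_k=g_k-\nabla\phi(x_k)$.

THEOREM 5.1. *Let Assumptions 2.1 and 2.3 hold. Suppose that $\|\nabla\phi(x)\|\ge G>0$ whenever $\phi(x_0)-2\Gamma\le\phi(x)\le\phi(x_0)$, and that*

$$\omega=\frac\Gamma T\le\frac{\eta^2\theta^3G^2}{4000\,J^2L}. \tag{5.1}$$

*Then, with probability at least $1-4T^{-6}\ge15/16$, all iterations of Algorithm 4.1 satisfy*

$$\|e_k\|\le\frac{\eta\theta}4\|g_k\|,\qquad\phi(x_{k+1})\le\phi(x_k)+\frac\eta4\,g_k^\top s_k,$$

*and the returned point $x$ satisfies $\phi(x)\le\phi(x_0)-\eta\Gamma/4$.*

*Proof.* Call iteration $k$ *good* if

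$$\|e_k\|\le\eta\theta G/5 \tag{5.2}$$

and

$$D(x_{k+1},x_k)\le(1-\eta/2)\,a_k\omega. \tag{5.3}$$

*Step 1: consequences of good iterations.* Suppose that $\|\nabla\phi(x_k)\|\ge G$ and that (5.2) holds. Then

$$\|g_k\|\ge\tfrac45\|\nabla\phi(x_k)\|\ge\tfrac45G,\qquad\|e_k\|\le\tfrac14\eta\theta\|g_k\|. \tag{5.4}$$

In particular $g_k\ne0$. Assumption 2.3 gives $\|g_k\|\|s_k\|\le a_k\omega/\theta$, and so $|e_k^\top s_k|\le\eta a_k\omega/4$. Moreover,

$$\phi(x_k)-\phi(x_{k+1})=a_k\omega+e_k^\top s_k-D(x_{k+1},x_k).$$

If (5.3) also holds, we obtain

$$\frac\eta4a_k\omega\le\phi(x_k)-\phi(x_{k+1})\le\frac54a_k\omega,\qquad\|\nabla\phi(x_k)\|\|s_k\|\le\frac{5a_k\omega}{4\theta}. \tag{5.5}$$

By induction, if iterations $0,\dots,k-1$ are good and $\tau_k<T$, then they all satisfy (5.4) and (5.5), and $0\le\phi(x_0)-\phi(x_k)\le\frac54\Gamma$. Hence $\|\nabla\phi(x_k)\|\ge G$, which continues the induction.

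If all iterations are good, the epoch ends with $\sum_ka_k\ge T$, and the conclusions follow from (5.4) and (5.5). It remains to bound the probability that there is a first iteration which is not good.

*Step 2: the gradient estimates.* Let $\iota_p$ be the indicator of the event that $g_p$ is computed and iterations $0,\dots,p-1$ are good. On this event set

$$\xi_p=e_p-e_{\pi(p)}=2^{-j_p}\sum_{i\in\mathcal N_p}(Y_{p,i}-\bar Y_p),$$

where $Y_{p,i}=\nabla\phi_i(x_p)-\nabla\phi_i(x_{\pi(p)})$ and $\bar Y_p=N^{-1}\sum_{i=1}^NY_{p,i}$. When $\iota_p=1$, inequality (5.5) and Lemma 4.1(a) give

$$\sum_{k=\pi(p)}^{p-1}\|\nabla\phi(x_k)\|\|s_k\|\le\frac{5\cdot2^{j_p}\omega}{2\theta}.$$

Lemma 3.1 and the bound $\|\nabla\phi(x_k)\|\ge G$ then yield

$$V(x_{\pi(p)},x_p)\le\frac{15\cdot2^{j_p}L\omega}\theta,\qquad\|Y_{p,i}\|\le L\|x_p-x_{\pi(p)}\|\le\frac{5\cdot2^{j_p}L\omega}{2\theta G}. \tag{5.6}$$

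The chain of $k$ is random, so we index the errors by clock time. For a fixed integer $v\in[1,T)$ define

$$E(v)=\sum_{p\ge1}\iota_p\,\mathbf 1\{v\in I_p\}\,\xi_p .$$

The quantities $\iota_p$, $I_p$, $x_p$ and $x_{\pi(p)}$ are known before $\mathcal N_p$ is drawn. Thus $E(v)$ is a sum of martingale differences, one for each index drawn. By (5.6), each difference has norm at most $M=5L\omega/(\theta G)$, and the conditional second moments belonging to one sample $\mathcal N_p$ add up to at most $15L\omega/\theta$. By Lemma 4.1(c), their total is at most $S=15JL\omega/\theta$.

Take $u=\eta\theta G/5$. Then $Mu/3\le JL\omega/\theta$, and Theorem 2.5(a) with (5.1) gives

$$\mathbb P(\|E(v)\|\ge u)\le2\exp\Big(-\frac{\eta^2\theta^3G^2}{800JL\omega}\Big)\le2e^{-5J}.$$

Suppose that $k$ is the first iteration which is not good and that it violates (5.2). Since $e_0=0$, we have $k\ge1$, and $e_k$ is the sum of the $\xi_p$ over the nonzero indices in the chain of $k$. Lemma 4.1(b) gives $e_k=E(\lfloor\tau_k\rfloor)$. A union bound over $v$ shows that this case has probability at most $2Te^{-5J}$.

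*Step 3: the line searches.* Suppose that iterations $0,\dots,k-1$ are good and that (5.2) holds at iteration $k$. This is determined before the line search starts. Consider a trial step $s$ along $d_k$ with $-g_k^\top s=a\omega$. By (2.1) and Assumption 2.3,

$$0\le D_i(x_k+s,x_k)\le M_a:=\frac{La^2\omega^2}{2\theta^2\|g_k\|^2}.$$

The initial step in line 2 has $a<2$. For it, (5.1) and (5.4) give $M_a\le a\omega/2$, so it satisfies (5.3).

Every later trial step is tested on at least $a$ fresh indices. Suppose that $D(x_k+s,x_k)>(1-\eta/2)a\omega$. Since $1-\eta\le(1-\eta/2)^2$, passing (4.2) requires the sample mean to be at most $(1-\eta/2)D(x_k+s,x_k)$. By Theorem 2.5(b), (5.1) and (5.4), this has conditional probability at most

$$\exp\Big(-\frac{\eta^2a\,(a\omega/2)}{8M_a}\Big)=\exp\Big(-\frac{\eta^2\theta^2\|g_k\|^2}{8L\omega}\Big)\le e^{-5J}.$$

There are at most $2T$ tests by Lemma 4.2. Together with Step 2, the probability that some iteration is not good is at most $4Te^{-5J}\le4T^{-6}$. ∎

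We can now prove the main result. Write $\Delta_r=\phi(\bar x_r)-\phi_*$.

THEOREM 5.2. *Let Assumptions 2.1 to 2.3 hold, and let $\bar x_0$ be a point with $\Delta_0>0$. For any $\Gamma_0>0$ define*

$$\rho=\min\Big\{\frac14,\ \frac{\eta^2\theta^3T}{4000\,J^2\kappa}\Big\},\qquad r_0=2\Big|\log_2\frac{2\Gamma_0}{\rho\Delta_0}\Big| .$$

*Then the errors $\Delta_r$ of Algorithm 4.2 are nonincreasing and satisfy*

$$\mathbb E(\Delta_r)\le\Delta_0\,e^{-\eta\rho(r-r_0)/128},\qquad\sup_r\ e^{\eta\rho r/128}\Delta_r<\infty\quad\text{a.s.}$$

*If $\phi$ is strongly convex, then $\bar x_r$ converges a.s. and R-linearly to the minimizer.*

*Proof.* Monotonicity holds by construction. Put

$$\beta=\frac{\eta\rho}{64},\qquad\zeta_r=\log_2\frac{2\Gamma_r}{\rho\Delta_r},\qquad\Psi_r=\Delta_re^{\beta|\zeta_r|},$$

with $\Psi_r=0$ if $\Delta_r=0$. We bound $\Psi_{r+1}/\Psi_r$, and may assume $\Delta_{r+1}>0$.

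After a success, let $f=\Delta_{r+1}/\Delta_r\le1$. Then $\zeta_{r+1}=\zeta_r+1+\log_2(1/f)$. Since $\beta/\ln2\le1/2$,

$$\Psi_{r+1}/\Psi_r\le\sqrt f\ e^{\beta(|\zeta_r+1|-|\zeta_r|)}.$$

If $\zeta_r\le-1$, this is at most $e^{-\beta}$. If $\zeta_r>-1$, then $\Gamma_r>\rho\Delta_r/4$. Hence $f\le1-\eta\rho/16\le e^{-4\beta}$, and the ratio is again at most $e^{-\beta}$.

After a failure, $\Delta_{r+1}=\Delta_r$ and $\zeta_{r+1}=\zeta_r-1$. The ratio equals $e^{-\beta}$ if $\zeta_r>1$, and is at most $e^\beta$ otherwise.

If $\zeta_r\le1$, then $\Gamma_r\le\rho\Delta_r\le\Delta_r/4$. Every $x$ with $\phi(x)\ge\phi(\bar x_r)-2\Gamma_r$ then satisfies $\|\nabla\phi(x)\|^2\ge\mu\Delta_r$, by Assumption 2.2. Condition (5.1) holds with $G^2=\mu\Delta_r$, by the definition of $\rho$. So in this case Theorem 5.1 bounds the conditional probability of failure by $1/16$.

Let $\mathcal F_r$ denote the history before epoch $r$. Since $\beta\le1/256$, in all cases

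$$\mathbb E(\Psi_{r+1}\mid\mathcal F_r)\le\Big(\frac{15}{16}e^{-\beta}+\frac1{16}e^\beta\Big)\Psi_r\le e^{-\beta/2}\Psi_r. \tag{5.7}$$

Thus $e^{\beta r/2}\Psi_r$ is a nonnegative supermartingale, and is therefore a.s. bounded. Both estimates follow from $\Delta_r\le\Psi_r$ and $\Psi_0=\Delta_0e^{\beta r_0/2}$. Strong convexity bounds the squared distance to the minimizer by a multiple of $\Delta_r$, which gives the last claim. ∎

From now on $\eta$ is fixed and $J$ is the largest integer with $J2^J\le N$. This choice uses only $N$.

COROLLARY 5.3. *Let Assumptions 2.1 to 2.3 hold and let $0<\varepsilon\le\Delta_0/2$. Algorithm 4.2 achieves $\mathbb E(\Delta_r)\le\varepsilon$ within*

$$\mathcal O\Big(\Big(N+\frac{\kappa\log^3N}{\theta^3}\Big)\log\frac{\Delta_0}\varepsilon+N\Big|\log\frac{\Gamma_0}{\Delta_0}\Big|\Big) \tag{5.8}$$

*evaluations, apart from the work of choosing the directions.*

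*Proof.* By Lemma 4.2 an epoch costs at most $27N$. The choice of $J$ gives $T\ge N/(4J)$ and $J\le\log_2N$. Hence $N/\rho=\mathcal O(N+\kappa\theta^{-3}\log^3N)$. Apply Theorem 5.2, noting that $r_0\le2|\log_2(\Gamma_0/\Delta_0)|+\mathcal O(1/\rho)$. ∎

An epoch has at most $T\le N/J$ iterations. So (5.8) also covers the work of the direction rule whenever that rule uses $\mathcal O(\log N)$ component operations per iteration on average.

The next result shows that the method profits from good second-order information without being told how good it is.

COROLLARY 5.4. *Let the $\phi_i$ be convex and twice continuously differentiable, and let $d_k=-B_k^{-1}g_k$. Suppose that, for some positive definite matrix $P$ and positive constants $L_P,\mu_P,\lambda_1,\lambda_2$,*

$$\nabla^2\phi_i(x)\preceq L_PP,\qquad\nabla^2\phi(x)\succeq\mu_PP,\qquad\lambda_1P\preceq B_k\preceq\lambda_2P$$

*for all $i$, $x$ and $k$. Then (5.8) holds with $\kappa\theta^{-3}$ replaced by $(L_P/\mu_P)(\lambda_2/\lambda_1)^{3/2}$. The matrix $P$ need not be known, and $B_k$ may depend on $g_k$.*

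*Proof.* The algorithms use only function values, linear combinations of gradients, and products of a gradient with a step. They therefore commute with the substitution $x\mapsto P^{1/2}x$. Apply Lemma 2.4(a) and Corollary 5.3 in the new variables. ∎

The same algorithm also handles problems that are only convex.

COROLLARY 5.5. *Let Assumptions 2.1 and 2.3 hold. Suppose that every $x$ with $\phi(x)\le\phi(\bar x_0)$ lies within distance $R$ of a minimizer. Let $0<\varepsilon\le\Delta_0/2$ and $\delta\in(0,1)$. Then, with probability at least $1-\delta$, Algorithm 4.2 achieves $\Delta_r\le\varepsilon$ within*

$$\mathcal O\Big(\Big(N+\frac{LR^2\log^3N}{\theta^3\varepsilon}\Big)\log\frac{\Delta_0}{\delta\varepsilon}+N\Big|\log\frac{\Gamma_0}{\Delta_0}\Big|\Big)$$

*evaluations.*

*Proof.* On the initial level set, convexity gives $\|\nabla\phi(x)\|\ge(\phi(x)-\phi_*)/R$. While $\Delta_r>\varepsilon$, the proof of Theorem 5.2 therefore applies with $\mu=\varepsilon/(4R^2)$. Since $\Delta_r$ is nonincreasing, (5.7) holds for $\Psi_r\mathbf 1\{\Delta_r>\varepsilon\}$. Hence $\mathbb P(\Delta_r>\varepsilon)\le\Psi_0e^{-\beta r/2}/\varepsilon$. Count the evaluations as in Corollary 5.3. ∎

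## 6. A lower bound for SAGA and loopless SVRG.

Consider the iteration $x_{k+1}=x_k-tH_kg_k$ with constant $t>0$ and

$$g_k=\frac1b\sum_{i\in\mathcal N_k}\big(\nabla\phi_i(x_k)-\nabla\phi_i(v_i)\big)+\frac1N\sum_{i=1}^N\nabla\phi_i(v_i),\qquad|\mathcal N_k|=b. \tag{6.1}$$

The reference points $v_i$ start at $x_0$. Let $\mathcal F_k$ now denote the history before $\mathcal N_k$ is drawn. After the step, each $v_i$ is replaced by $x_k$ with probability $p\in(0,1]$, conditionally on $\mathcal F_k$.

In SAGA the replacement happens when $i\in\mathcal N_k$, so $p\le b/N$. In loopless SVRG it happens for all $i$ at once. In both cases we charge only $\max\{b,pN\}$ evaluations per iteration.

THEOREM 6.1. *Let $N$ be even and $\kappa=L/\mu\ge8$. For every choice of $t$, $b$ and $p$, at least one of the following holds.*

*(i) There are quadratics $\phi_i$ on $\mathbb R^2$ with $\mu I\preceq\nabla^2\phi_i\preceq LI$, a starting point, and $\mathcal F_k$-measurable matrices $\frac12I\preceq H_k\preceq\frac32I$, such that $\mathbb E(\phi(x_k)-\phi_*)$ does not tend to zero.*

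*(ii) For $\phi_i(x)=\frac\mu2\|x\|^2$, $H_k=I$ and $x_0\ne0$, reducing the expected error by a factor $\varepsilon\in(0,1)$ takes at least $10^{-12}\min\{\kappa^2,\sqrt N\kappa\}\ln\varepsilon^{-1}$ evaluations.*

In the construction for (i), motion in a flat direction creates noise in a steep direction. The metric turns the resulting gradient back into motion in the flat direction.

*Proof.* The estimate (6.1) is unbiased. If $t>2/L$, take $\phi_i=\frac L2\|x\|^2$ and $H_k=I$. Then $\mathbb Ex_k=(1-tL)^kx_0$, and (i) follows from Jensen's inequality. So assume $t\le2/L$, and put

$$\alpha=tL/4\le1/2,\qquad q=\max\{p,2\mu t\},\qquad K=3\cdot10^4 .$$

*Step 1: short steps.* Suppose that $\alpha^2<K^2bq$. For the problem in (ii), Jensen's inequality bounds the expected relative error from below by $(1-t\mu)^{2k}\ge e^{-4t\mu k}$. Thus at least $\kappa\ln(\varepsilon^{-1})/(4tL)$ iterations are needed.

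If $q=p$, then $tL<4K\sqrt{bp}$, and each iteration costs at least $\sqrt{bpN}$. If $q=2\mu t$, then $tL<32K^2b/\kappa$, and each iteration costs at least $b$. In both cases (ii) holds.

*Step 2: the instance for long steps.* Suppose now that $\alpha^2\ge K^2bq$, so that $q\le\alpha/K^2$. Let $\sigma_i=1$ for half of the indices and $\sigma_i=-1$ for the others. Take $x_0=(1,0)$ and

$$\phi_i(x)=\frac12x^\top Q_ix,\qquad Q_i=\frac1t\begin{pmatrix}q&\sigma_ic\\ \sigma_ic&\alpha\end{pmatrix},\qquad c=\frac{\sqrt{q\alpha}}2 .$$

Each $Q_i$ lies between $\frac12$ and $\frac32$ times $\operatorname{diag}(q,\alpha)/t$. Hence $\mu I\preceq Q_i\preceq LI$.

We drop the iteration index, write $x_k=(u,z)$, and mark quantities at iteration $k+1$ by a subscript $+$. Until Step 6, $\mathbb E$ is conditional on $\mathcal F_k$. With $[\cdot]_2$ denoting the second coordinate, define

$$\bar u=\frac t{cN}\sum_i\sigma_i[Q_iv_i]_2,\quad w=u-\bar u,\quad\ell=u-2\bar u,\quad a=|\ell|+\frac{|w|}2,\quad y=\frac z8 .$$

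Then $|w|\le2a$ and $|u|=|2w-\ell|\le4a$. Initially $\bar u=1$, $a=1$ and $y=0$. With the convention $\operatorname{sgn}0=1$, choose

$$H_k=\begin{pmatrix}1&h\\h&1\end{pmatrix},\qquad h=\begin{cases}0&\text{if }\alpha|y|\le13qa,\\-\frac12\operatorname{sgn}(\ell)\operatorname{sgn}(z)&\text{otherwise.}\end{cases}$$

We have $\mathbb Eu_+=(1-q)u-h\alpha z$, $\mathbb Ez_+=(1-\alpha)z-hqu$ and $\mathbb E\bar u_+=\bar u+pw$. Therefore

$$\mathbb E\ell_+=\ell+q\ell-h\alpha z-2(p+q)w,\qquad\mathbb Ew_+=w+q\ell-h\alpha z-(p+2q)w .$$

Put $a'=\operatorname{sgn}(\ell)\ell_++\frac12\operatorname{sgn}(w)w_+$, so that $|a'|\le a_+$. Using $p\le q$ and $|\ell|=a-|w|/2$, we get

$$\mathbb E(a'-a)\ge\tfrac12\big(q|\ell|+|h|\alpha|z|\big)-\tfrac{11}2q|w|\ge\tfrac12qa+4|h|\alpha|y|-6q|w|. \tag{6.2}$$

*Step 3: a potential.* Let $\gamma=700q/\alpha\le1$, and define on $\mathbb R^2$

$$F(a,y)=\begin{cases}(1+\gamma)(a^2+y^2/\gamma)&\text{if }|y|\le\gamma|a|,\\(|a|+|y|)^2&\text{otherwise.}\end{cases}$$

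This is the infimum of the jointly convex function $a^2/(1-\lambda)+y^2/\lambda$ over $\lambda\in[\gamma/(1+\gamma),1)$. So $F$ is convex and nondecreasing in $|a|$. In particular $F(a_+,y_+)\ge F(a',y_+)$. We claim that

$$\mathbb EF(a',y_+)\ge F(a,y). \tag{6.3}$$

*Step 4: the case $\alpha|y|>13qa$.* By its formula, $F$ has a subgradient $(f_1,f_2\operatorname{sgn}y)$ at $(a,y)$ with $f_1\ge f_2\ge0$. Inequality (6.2) gives $\mathbb E(a'-a)\ge2\alpha|y|-12qa$. Also $\operatorname{sgn}(y)\,\mathbb E(y_+-y)\ge-\alpha|y|-qa/4$. Hence

$$\mathbb EF(a',y_+)-F(a,y)\ge f_1(\alpha|y|-13qa)\ge0 .$$

*Step 5: the case $\alpha|y|\le13qa$.* Here $h=0$ and $|y|\le\gamma a/2$. We may assume $a>0$, since otherwise $F(a,y)=0$.

We first bound the noise from below. Up to an $\mathcal F_k$-measurable shift, $[g_k]_2$ is the average of $b$ independent copies of $Y=[Q_i(x_k-v_i)]_2$, with $i$ uniform. For an independent copy $Y'$,

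$$\mathbb E|Y-Y'|\ge|\mathbb E(\sigma_i(Y-Y'))|=c|w|/t .$$

For independent random signs $\epsilon_l$ and real numbers $c_1,\dots,c_b$, Khintchine's inequality gives

$$\mathbb E\Big|\sum_l\epsilon_lc_l\Big|\ge\Big(\frac13\sum_lc_l^2\Big)^{1/2}\ge\frac1{\sqrt{3b}}\sum_l|c_l| .$$

Symmetrization therefore yields $\mathbb E|[g_k]_2|\ge\mathbb E|Y-Y'|/(4\sqrt b)$, and so

$$\mathbb E|y_+-y|\ge\nu|w|,\qquad\nu=\frac1{64}\sqrt{q\alpha/b}. \tag{6.4}$$

Next, let $\mathcal R(\xi)$ be the difference between $F(a+\xi_1,y+\xi_2)$ and its linearization at $(a,y)$. Put $\varrho=(\xi_1^2+\xi_2^2/\gamma)^{1/2}$. If $\varrho\le\sqrt\gamma a/4$, the displaced point stays in the first region of the definition of $F$, so $\mathcal R(\xi)\ge\varrho^2$. For larger $\varrho$, convexity gives $\mathcal R(\xi)\ge\varrho\sqrt\gamma a/4$. Consequently, for every $s\in[0,1/4]$,

$$\mathcal R(\xi)\ge\min\Big\{\frac{\xi_2^2}\gamma,\frac{a|\xi_2|}4\Big\}\ge sa|\xi_2|-\frac{\gamma s^2a^2}4. \tag{6.5}$$

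We have $\alpha y^2/\gamma\le169qa^2/700\le qa^2/4$. By (6.2), the expected linear term of $F(a',y_+)-F(a,y)$ is

$$2(1+\gamma)\big(a\,\mathbb E(a'-a)-\alpha y^2/\gamma\big)\ge\tfrac12qa^2-24qa|w|. \tag{6.6}$$

Take $s=24q/\nu$, so that $s^2=1536^2bq/\alpha$. From $bq\le\alpha^2/K^2$ we obtain $s\le1/4$ and

$$\gamma s^2/4\le175\cdot1536^2\,q/K^2\le q/2 .$$

By (6.4) and (6.5), the expected remainder is at least $24qa|w|-qa^2/2$. Adding (6.6) proves (6.3).

*Step 6: conclusion.* By (6.3), the unconditional expectation of $F(a,y)$ is at least $F(1,0)>1$ at every iteration. Suppose that $\mathbb E\|x_k\|^2\to0$. The numbers $U_k=N^{-1}\sum_i\mathbb E\|v_i\|^2$, with the $v_i$ taken at iteration $k$, satisfy

$$U_{k+1}=(1-p)U_k+p\,\mathbb E\|x_k\|^2,$$

and so they tend to zero. But $F(a,y)$ is bounded by a constant multiple of $\|x_k\|^2+N^{-1}\sum_i\|v_i\|^2$. Its expectation would then tend to zero, a contradiction. Since $\phi(x)-\phi_*\ge\frac\mu2\|x\|^2$, statement (i) holds. ∎

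Matrices as in Theorem 6.1(i) give $\theta=1/\sqrt3$, by Lemma 2.4. Algorithm DLS handles all of them with the factor $N+\kappa\log^3N$, even if they are chosen after the gradient estimate is seen.

## 7. Conclusions.

For convex finite sums, the freedom to choose any sufficiently downhill direction and to find the step by a line search costs at most a factor $\mathcal O(\log^3N)$ over the classical bound for SAGA. With the SAGA or loopless SVRG estimator and a constant step length, even mild changes of metric can cost a factor of order $\sqrt N$.

Like SVRG, the method makes full passes through the data in every epoch. Its practical performance has not been tested here. We do not know whether the factors $\theta^{-3}$ and $\log^3N$ can be reduced. It is also open whether the accelerated factor $N+\sqrt{N\kappa}$ can be reached with the same freedom and without knowledge of the problem constants.
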